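\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Risk Certificates and Planar Optimal Transport\\ in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least empirical error of a Lipschitz decoder on $n$ feature vectors is the
value of a program with one constraint per pair. A certificate for this value is
a flow, so certification shares the quadratic bottleneck of optimal transport.
We remove the bottleneck for both problems. For $n$ points in the plane and
integer data bounded by $\Delta$, expected time
$n^{1+o(1)}\log^{O(1)}(2\Delta/\varepsilon)$ suffices to compute a Lipschitz
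least-squares fit with a certificate of additive error $\varepsilon$, a
Euclidean transport plan or bipartite matching with additive error
$\varepsilon$, and an exactly optimal plan or matching for squared Euclidean
cost. To our knowledge, the best earlier exponents at this accuracy were $3/2$
for matching and $2$ for transport and regression. In every fixed dimension our
exponent is below $2$, and in dimension three it is $4/3$. The proof partitions
the matrix of constraint slacks into rectangles of small total size, on each of
which the slack varies by a bounded factor. One minimum-cost flow on these
rectangles removes a fixed fraction of the optimality gap.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
To reject a representation and its Lipschitz decoder class, one must show that
every decoder in the class has large error. \citet{kumar2026} obtain such
guarantees from dual lower bounds on minimum empirical risk. In their
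finite-state experiment the strongest bounds come from optimizing over all
observations jointly. That optimization has quadratically many constraints, and
they leave efficient certification at scale open. We solve this problem, in the
sense of asymptotic running time, for Euclidean features in the plane, and we
give subquadratic algorithms in every fixed dimension. The same constraints
define the dual of Euclidean optimal transport, and the method gives
almost-linear algorithms for planar transport and bipartite matching.

To see the mechanism, take two features at distance one whose current
predictions differ by $1-2^{-20}$. An estimate of their distance within a factor
of two cannot tell us how far the predictions may still move. An estimate of the
\emph{slack} $2^{-20}$ within a factor of two can. We show that all $n^2$ slacks
can be estimated within a constant factor without listing them, and that such
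estimates suffice for geometric convergence.

\emph{Certificates and transport plans.}
Let the points lie in $\Z^p$, where $p$ is fixed. Let $\Delta$ bound the
coordinates, targets, and masses. Our algorithms are always correct and run in
expected time
\[
n^{\beta+o(1)}\log^{O(1)}(2\Delta/\varepsilon),
\]
with $\beta$ given in Table~\ref{tab:exponents}.
Theorem~\ref{thm:transport} treats transport with arbitrary integer masses, which
includes minimum-cost bipartite matching. Its output is exactly optimal for
squared Euclidean cost and has additive error $\varepsilon$ for Euclidean cost.
Theorem~\ref{thm:certificate} returns feasible predictions together with dual
multipliers on at most $n-1$ pairs. The resulting upper and lower bounds on
minimum total squared error differ by at most $\varepsilon$.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}lcccc@{}}
\toprule
& Earlier work & \multicolumn{3}{c}{This paper}\\
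\cmidrule(l){3-5}
Problem & $p=2$ & $p=2$ & $p=3$ & $p\geq3$\\
\midrule
Matching, squared Euclidean cost & $3/2$ & $1$ & $4/3$ & $2-2/(\lceil p/2\rceil+1)$\\
Transport, squared Euclidean cost & $2$ & $1$ & $4/3$ & $2-2/(\lceil p/2\rceil+1)$\\
Matching, Euclidean cost & $3/2$ & $1$ & $4/3$ & $2-2/(\lfloor p/2\rfloor+2)$\\
Transport, Euclidean cost & $2$ & $1$ & $4/3$ & $2-2/(\lfloor p/2\rfloor+2)$\\
Lipschitz fit and risk certificate & $2$ & $1$ & $4/3$ & $2-2/(\lfloor p/2\rfloor+2)$\\
\bottomrule
\end{tabular}
\caption{Worst-case exponents of $n$ for algorithms with polylogarithmic
dependence on $\Delta/\varepsilon$. The earlier exponents are the best known to
us. Section~\ref{sec:related} gives their sources.}
\label{tab:exponents}
\end{table}

\emph{Flat partitions.}
Call a submatrix flat if its entries agree within a constant factor. Its size is
its number of rows plus its number of columns. We prove that every nonnegative
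matrix of rank four can be partitioned into flat submatrices of almost-linear
total size (Proposition~\ref{prop:rank}). Planar slack matrices for squared
Euclidean cost have rank at most four. Euclidean slack matrices need not have
bounded rank, but an identity valid within a weighted Voronoi cell reduces them
to rank four (Theorem~\ref{thm:partition}). Both arguments use the feasibility
of the current solution, which makes every slack nonnegative.

\emph{Optimization by refinement.}
We replace each flat submatrix by one auxiliary vertex and solve a minimum-cost
flow problem on the resulting sparse network. Its potentials give a feasible
update that removes a fixed fraction of the optimality gap. We then partition
the new slack matrix and repeat. After logarithmically many rounds, the flow
gives the transport plan or the risk certificate.

\section{Related Work}
\label{sec:related}

\emph{Lipschitz regression and risk certificates.}
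The dual bound \eqref{eq:dual} and its statistical calibration are those used by
\citet{kumar2026}. Their bound is valid for any multipliers, but they give no
running-time guarantee for finding accurate ones. \citet{gottlieb2017} use
spanners for regression in doubling metrics, with time polynomial in the inverse
accuracy for fixed dimension. \citet{agarwal2010} give near-linear algorithms
for Lipschitz isotonic regression on paths and trees. For general features, the
convex flow algorithm of \citet{chen2022} on the complete graph gives
exponent $2$.

\emph{Geometric matching and transport.}
For planar Euclidean bipartite matching, \citet{vaidya1989} obtained exponent
$5/2$ and \citet{agarwal1999} obtained exponent $2+\gamma$ for every $\gamma>0$.
\citet{sharathkumar2012} reached $3/2+\gamma$ by cost scaling, with logarithmic
dependence on the precision. Their algorithm is exact for squared distances
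between integer points, and \citet{sharathkumar2013} obtained an exact algorithm
for Euclidean distances between such points. For planar transport with general
masses, \citet{agarwal2017} give an exact algorithm with time
$n^2\log^{O(1)}n$. Faster approximation schemes are known for Euclidean
transport \citep{khesin2019,fox2020} and for planar matching with squared cost
\citep{lahn2021}. Their running times are polynomial in $1/\varepsilon$.

\emph{Compressed networks and refinement.}
Replacing a complete bipartite subgraph by a star is due to \citet{feder1995}.
\citet{cabello2024} combine such compression with almost-linear maximum flow for
unweighted and bottleneck geometric matching. Repeated approximate solution
under reduced costs appears in the shortest-path algorithm of
\citet{klein1997}. \citet{zuzic2023} uses approximate dual solutions to improve
transshipment approximations. We use the almost-linear flow algorithms of
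\citet{chen2022} and \citet{brand2023} without modification.

\emph{Sampling and slack matrices.}
Our recursion uses the sampling method of \citet{clarkson1988}. Its exponents
also occur in the closest-pair algorithm of \citet{agarwal1991}. Nonnegative
factorizations of slack matrices were studied by \citet{yannakakis1991}. What we
add is the constant-factor compression of feasible slack matrices and its use in
a geometrically convergent flow iteration.

\section{Optimization Problems and Computational Tools}
\label{sec:problems}

\emph{Inputs and exponents.}
Fix a dimension $p\geq1$. Constants may depend on $p$. The input contains points
$u_1,\ldots,u_n\in\Z^p$, and $d_{ij}=\|u_i-u_j\|_2$. All input integers have
absolute value at most $\Delta\geq1$. For an accuracy $\varepsilon\in(0,1]$, set
$L=\lceil\log_2(2n\Delta/\varepsilon)\rceil$. Define
\[
\beta_{\rm sq}=2-\frac{2}{\lceil p/2\rceil+1},
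\qquad
\beta_{\rm euc}=
\begin{cases}
1,&p\leq2,\\[1mm]
2-\dfrac{2}{\lfloor p/2\rfloor+2},&p\geq3.
\end{cases}
\]
Running times refer to a random-access machine and include the cost of
arithmetic on long numbers. When the numbers in use have $\Lambda$ bits,
$O^*(N^\beta)$ denotes $N^{\beta+o(1)}\Lambda^{O(1)}$.

\emph{Minimum empirical risk.}
Given integer targets $y_i$, let
\begin{equation}
F(v)=\sum_{i=1}^n(v_i-y_i)^2,
\qquad
F^*=\min\{F(v):v_i-v_j\leq d_{ij}\ \text{for all }i,j\}.
\label{eq:regression}
\end{equation}
A feasible $v$ extends to the $1$-Lipschitz decoder
$u\mapsto\min_j\{v_j+\|u-u_j\|_2\}$, so $F^*/n$ is the minimum empirical mean
squared error. Fixed-point data with a Lipschitz bound $\kappa$ reduce to this
form: multiply the features by $\kappa$ and then clear the common denominator of
features and targets. For multipliers $\lambda_{ij}\geq0$ on ordered pairs,
write $\sigma_i=\sum_j(\lambda_{ij}-\lambda_{ji})$. The dual bound is
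\begin{equation}
D(\lambda)
=\min_{v\in\R^n}\Bigl\{F(v)+\sum_{i,j}\lambda_{ij}(v_i-v_j-d_{ij})\Bigr\}
=\sum_i\Bigl(\sigma_iy_i-\frac{\sigma_i^2}{4}\Bigr)-\sum_{i,j}\lambda_{ij}d_{ij}
\leq F^*.
\label{eq:dual}
\end{equation}

\emph{Optimal transport.}
Given nonnegative integer masses $\mu_i,\nu_i$ with equal totals, a \emph{plan}
is a nonnegative matrix $\pi$ with row sums $\mu$ and column sums $\nu$. Its
Euclidean cost is $\sum\pi_{ij}d_{ij}$ and its squared Euclidean cost is
$\sum\pi_{ij}d_{ij}^2$. Plans are output as lists of nonzero entries. When all
masses are zero or one, an integer plan is a perfect bipartite matching.

\emph{Potentials and slacks.}
We use two constraint systems. The \emph{Euclidean system} has one vertex for
each distinct point. All ordered pairs of distinct vertices are allowed, with
costs $c_{ab}=d_{ab}$. The \emph{squared system} has a source vertex and a sink
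vertex for each point. The allowed pairs go from a source to a sink, with costs
$c_{ab}=1+d_{ab}^2$. The added constant changes the cost of every plan by the
same amount. In either system, a vector $v$ on the vertices has slacks
\[
s_{ab}=c_{ab}-v_a+v_b.
\]
It is \emph{strictly feasible} if $s_{ab}>0$ on all allowed pairs. The vector
$v=0$ has all these slacks at least one. In the Euclidean system we complete the
slack matrix with $s_{aa}=0$.

\emph{Results used without proof.}
\begin{enumerate}
\item[(F1)] \emph{Flows.} A feasible minimum-cost flow problem with $M$ arcs and
$\Lambda$-bit integer supplies, capacities, and costs has an integer optimal
flow, computable in time $O^*(M)$ \citep{chen2022,brand2023}. Shortest-path
distances in its residual graph give optimal dual potentials. They are
computable without error in expected time $O^*(M)$ \citep{bernstein2022}.

\item[(F2)] \emph{Sampling.} Consider a family of sets defined by one
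first-order formula over the reals with real parameters. It has finite
VC dimension. Hence there is a constant $C$ with the following property. If
$r\geq2$ elements are drawn independently and uniformly from a finite multiset
$A$, then, with probability at least $1/2$, every set of the family that misses
the sample contains at most $C|A|(\log r)/r$ elements of $A$
\citep{haussler1987}.

\item[(F3)] \emph{Triangulations.} For fixed $q$, a polytope of dimension at
most $q$ given by $r$ inequalities can be triangulated, using only its vertices,
into $O(r^{\lfloor q/2\rfloor})$ simplices with $r^{O(1)}$ arithmetic operations
\citep{clarkson1988}. General position is not needed. The bottom-vertex
triangulation has at most one maximal simplex per complete flag of faces, and
the upper bound theorem holds for flags \citep{billera2000}.

\item[(F4)] \emph{Weighted Voronoi diagrams.} For $r$ planar sites with
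$|v_a-v_b|<d_{ab}$ for $a\neq b$, the minimization diagram of the functions
$x\mapsto\|x-u_a\|_2-v_a$ has $O(r)$ edges \citep{sharir1985,fortune1987}.

\item[(F5)] \emph{Exact comparisons.} A first-order sentence of bounded size
over the reals, with $\Lambda$-bit rational parameters, can be decided in time
$\Lambda^{O(1)}$. A number uniquely defined by such a formula is zero or has
absolute value between $2^{-O(\Lambda)}$ and $2^{O(\Lambda)}$
\citep{basu2006}. We call these numbers \emph{simple}. The sign of a simple
number $x$, and $\lfloor\log_2|x|\rfloor$ when $x\ne0$, are therefore computable
in time $\Lambda^{O(1)}$.
\end{enumerate}

\section{Flat Partitions of Slack Matrices}
\label{sec:partitions}
A \emph{rectangle} in a matrix is a product $A'\times B'$ of a set of rows and a
set of columns. Its \emph{size} is $|A'|+|B'|$. It is \emph{$K$-flat} if its
entries are all zero, or if they are nonzero, have the same sign, and their
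absolute values differ by a factor of at most $K$. A \emph{$K$-flat partition}
divides the entries of the matrix into $K$-flat rectangles. Its size is the sum
of their sizes.

Flatness passes to subrectangles, and a sum of nonnegative $K$-flat matrices is
$K$-flat. We often refine a partition of size $Z$ in a matrix with at most $N$
rows and columns. If refining a rectangle of size $N'$ costs $O^*(N'^\beta)$,
where $\beta\geq1$, then the total cost is $Z\cdot O^*(N^{\beta-1})$.

\subsection{Nonnegative Factorizations and Differences}

\begin{lemma}[Elementary flat partitions]
\label{lem:elementary}
Fix $m\geq1$. A matrix on $A\times B$, with $|A|,|B|\leq N$, has a $4$-flat
partition of size $O^*(N)$, computable in time $O^*(N)$, if it is given in
either of the following forms.
\begin{enumerate}
\item $S_{ab}=\sum_{j=1}^m x_{aj}z_{bj}$, with nonnegative simple numbers
$x_{aj},z_{bj}$.
\item $S_{ab}=x_a-z_b$, with simple numbers $x_a,z_b$.
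\end{enumerate}
\end{lemma}
\begin{proof}
In the first case, give row $a$ the type
$(\lfloor\log_2x_{aj}\rfloor)_{j\leq m}$, with a separate symbol for zero.
Define column types in the same way. By (F5), there are $O(\Lambda^m)$ types on
each side. Form one rectangle for each row type and column type that occur. On
it, each product $x_{aj}z_{bj}$ is $4$-flat, and so is their sum. Each row and
column belongs to $O(\Lambda^m)$ rectangles.

In the second case, let $t$ be a median of all the numbers $x_a,z_b$. Divide the
rows, and likewise the columns, according to whether their number is below,
equal to, or above $t$. Recurse on the rectangle where both numbers are below
$t$ and on the one where both are above $t$. On each of the other seven,
$S_{ab}=\pm(|x_a-t|+|z_b-t|)$ with a fixed sign, so the first case applies.
There are $O(\log N)$ levels, and each row and column occurs in at most one
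subproblem per level.
\end{proof}

\subsection{Nonnegative Matrices of Bounded Rank}
A nonnegative matrix of small rank need not have a short factorization with
nonnegative factors. It can, however, be cut into rectangles that do.

\begin{proposition}[Flat partitions at bounded rank]
\label{prop:rank}
Fix $m\geq3$ and set $k=\lfloor(m-1)/2\rfloor$. Let $|A|,|B|\leq N$, and let
$\xi_a,\zeta_b\in\R^m$ be given vectors with simple coordinates such that
\[
S_{ab}=\langle\xi_a,\zeta_b\rangle\geq0
\qquad\text{for all }(a,b)\in A\times B.
\]
Then $S$ has a $4$-flat partition of size $O^*(N^{2k/(k+1)})$, computable in
expected time of the same order. For $m=4$, both bounds are $O^*(N)$.
\end{proposition}
\begin{proof}
Zero vectors give zero rectangles and can be removed. Set
$r=\max\{r_0,2^{\lceil\sqrt{\log N}\rceil}\}$ for a sufficiently large constant
$r_0$. This value is used at all levels of the recursion.

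\emph{One sampling step.}
Draw a sample $R$ of $r$ rows, and let
\[
\mathcal C=\{z\in\R^m:\langle\xi_a,z\rangle\geq0\ \text{for all }a\in R\}.
\]
Since $S$ is nonnegative, $\mathcal C$ contains every column vector $\zeta_b$.
Within each of the $2^m$ orthants, $\mathcal C\cap\{\|z\|_1=1\}$ is a polytope
of dimension at most $m-1$ given by at most $r+m$ inequalities. By (F3),
$\mathcal C$ is a union of $O(r^k)$ cones, each generated by at most $m$
linearly independent vectors of $\mathcal C$.

Say that row $a$ \emph{conflicts} with one of these cones if
$\langle\xi_a,z\rangle<0$ for one of its generators $z$. For $z\in\mathcal C$,
the halfspace $\{\xi:\langle\xi,z\rangle<0\}$ misses the sample. By (F2), with
probability at least $1/2$, every cone has at most $mC|A|(\log r)/r$ conflicting
rows. We test this directly and resample until it holds.

Assign each column to one cone containing it. Split the resulting groups so that
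each has at most $\lceil|B|/r^k\rceil$ columns. There are still $O(r^k)$ groups.
Consider a group whose cone has generators $z_j$. Its columns have the form
$\zeta_b=\sum_jt_{bj}z_j$ with $t_{bj}\geq0$. Hence
\[
S_{ab}=\sum_j\langle\xi_a,z_j\rangle\,t_{bj}.
\]
For nonconflicting rows every factor is nonnegative, so
Lemma~\ref{lem:elementary} partitions the rectangle formed by these rows and the
group. The conflicting rows and the group form a subproblem.

A generator is determined by a bounded number of the original vectors. All
numbers above are therefore simple, with a formula size independent of the
recursion depth. The expected time of the step, and the size of the rectangles
it outputs, are at most $(|A|+|B|)N^{o(1)}\Lambda^{O(1)}$.

\emph{Recursion.}
Apply the same step to each subproblem with rows and columns exchanged. Suppose
we began with at most $N'$ rows and columns, where $N'\geq r^{k+1}$. After the
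two steps there are at most $\chi$ subproblems, each with at most
$N'/\vartheta$ rows and columns, where
\[
\chi=C'r^{2k},\qquad \vartheta=\frac{r^{k+1}}{C'\log r},
\]
and $C'\geq1$ is a constant. For large $r_0$ we have
$\chi\geq\vartheta\geq2$. Recurse until the bound $N'$ falls below $r^{k+1}$,
and then use one rectangle per entry. The depth is at most
$\log N/\log\vartheta$. Level $j$ costs at most
$(\chi/\vartheta)^jN^{1+o(1)}\Lambda^{O(1)}$. The total is therefore
$O^*(N^{\log\chi/\log\vartheta})$, and
\[
\frac{\log\chi}{\log\vartheta}
=\frac{2k}{k+1}+O\Bigl(\frac{\log\log r}{\log r}\Bigr)
=\frac{2k}{k+1}+o(1).\qedhere
\]
\end{proof}

\subsection{Squared and Euclidean Slacks}

\begin{theorem}[Flat partitions of feasible slacks]
\label{thm:partition}
Let $v$ be strictly feasible, with $\Lambda$-bit rational entries, where
$\Lambda\geq L$. Its slack matrix has a $32$-flat partition of size
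$O^*(n^\beta)$, computable in expected time $O^*(n^\beta)$. Here
$\beta=\beta_{\rm sq}$ for the squared system and $\beta=\beta_{\rm euc}$ for
the Euclidean system.
\end{theorem}
\begin{proof}
\emph{Squared distances.}
The identity
\[
s_{ab}=(1+\|u_a\|_2^2-v_a)+(\|u_b\|_2^2+v_b)-2\langle u_a,u_b\rangle
\]
writes the slack as an inner product in $\R^{p+2}$.
Proposition~\ref{prop:rank} applies with $k=\lceil p/2\rceil$.

\emph{A first partition for Euclidean distances.}
Apply the second part of Lemma~\ref{lem:elementary} successively to $v_a-v_b$
and to each coordinate of $u_a-u_b$. This gives a partition of size $O^*(n)$ on
whose rectangles $d_{ab}$ is $4$-flat and $v_a-v_b$ has a fixed sign. If
$v_a\leq v_b$, feasibility gives $d_{ab}\leq s_{ab}\leq2d_{ab}$, so the slack is
$8$-flat. It remains to refine a rectangle $A\times B$ on which
\begin{equation}
d_{ab}\text{ is $4$-flat}\qquad\text{and}\qquad 0<v_a-v_b<d_{ab}.
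\label{eq:remaining}
\end{equation}
Write $N=\max\{|A|,|B|\}$. It suffices to do this at cost
$O^*(N^{\beta_{\rm euc}})$.

\emph{Dimension at least three.}
The matrix
\[
Q_{ab}=d_{ab}^2-(v_a-v_b)^2
=(\|u_a\|_2^2-v_a^2)+(\|u_b\|_2^2-v_b^2)-2\langle u_a,u_b\rangle+2v_av_b
\]
is a nonnegative inner-product matrix in $\R^{p+3}$. Partition it by
Proposition~\ref{prop:rank}, with $k=\lfloor p/2\rfloor+1$. Since
$Q_{ab}=s_{ab}(d_{ab}+v_a-v_b)$, condition \eqref{eq:remaining} gives
$Q_{ab}/(2d_{ab})\leq s_{ab}\leq Q_{ab}/d_{ab}$. The slack is thus $32$-flat on
each new rectangle.

\emph{Sectors in the plane.}
Now let $p=2$. The case $p=1$ follows by embedding the line in the plane. Choose
$r$ as in Proposition~\ref{prop:rank} and draw a sample $R$ of $r$ rows. Put
$f_a(x)=\|x-u_a\|_2-v_a$. For $o\in R$, define the cell
\[
V_o=\{x\in\R^2:f_o(x)\leq f_q(x)\ \text{for all }q\in R\}.
\]
Fix $o$, and write $x_a=u_a-u_o$ and $h_a=v_a-v_o$. Strict feasibility gives
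$|h_a|<\|x_a\|_2$ for $a\neq o$. Let $\omega$ be a unit vector and $\rho\geq0$.
For $q\neq o$, the inequality $f_o\leq f_q$ at $u_o+\rho\omega$ reads
$\rho+h_q\leq\|\rho\omega-x_q\|_2$. We always have
$-(\rho+h_q)<\|x_q\|_2-\rho\leq\|\rho\omega-x_q\|_2$, so squaring gives an
equivalent inequality:
\[
\rho\,\ell_q(\omega)\leq1,
\qquad
\ell_q(\omega)=\frac{2(\langle x_q,\omega\rangle+h_q)}{\|x_q\|_2^2-h_q^2}.
\]
The affine functions $\ell_q$ are nonzero. They are also distinct, because
$(x,h)\mapsto(x,h)/(\|x\|_2^2-h^2)$ is its own inverse. Any two of them
therefore agree in at most two directions.

Divide the unit circle into maximal arcs on which one function attains
$\max\{0,\ell_q:q\in R\setminus\{o\}\}$. Call the part of $V_o$ seen from $u_o$
in such an arc a \emph{sector}. A sector is described by $u_o$, its arc, and at
most one inequality $\rho\ell_q(\omega)\leq1$. All parameters of this
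description are simple numbers. An arc belonging to $\ell_q$ traces at least one
edge between $V_o$ and $V_q$, and different arcs around $o$ trace different
edges. Arcs belonging to the zero function are separated by arcs of the other
kind. By (F4), there are $O(r)$ sectors over all $o\in R$. They cover the plane
and can be listed in time $r^{O(1)}\Lambda^{O(1)}$.

Row $a$ \emph{conflicts} with a sector of $V_o$ if $f_a(x)<f_o(x)$ at some point
$x$ of the sector. This is a first-order condition of bounded size on
$(u_a,v_a)$, so it can be tested by (F5). No sampled row conflicts with a
sector. By (F2), after an expected constant number of samples every sector has
at most $C|A|(\log r)/r$ conflicting rows. Assign each column $b$ to one sector
containing $u_b$.

\emph{Reduction to rank four.}
Fix a sector of $V_o$, and consider the rectangle formed by its nonconflicting
rows and its assigned columns. Set
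\[
\theta_{ab}=d_{ob}+v_a-v_o=s_{ob}+v_a-v_b.
\]
Then $\theta_{ab}>0$ by \eqref{eq:remaining}. The absence of a conflict gives
$d_{ab}-\theta_{ab}=f_a(u_b)-f_o(u_b)\geq0$. Moreover,
\begin{equation}
s_{ab}=(d_{ab}-\theta_{ab})+s_{ob}.
\label{eq:split}
\end{equation}
With $z_b=u_b-u_o$, the terms $\|z_b\|_2^2$ cancel in
\begin{equation}
\begin{aligned}
P_{ab}:=d_{ab}^2-\theta_{ab}^2
&=\|x_a-z_b\|_2^2-(\|z_b\|_2+h_a)^2\\
&=(\|x_a\|_2^2-h_a^2)-2\langle x_a,z_b\rangle-2h_a\|z_b\|_2.
\end{aligned}
\label{eq:rankfour}
\end{equation}
Thus $P$ is a nonnegative inner-product matrix in $\R^4$, with column vectors
$(1,z_b,\|z_b\|_2)$. Proposition~\ref{prop:rank} makes it $4$-flat at
almost-linear cost. Since $0<\theta_{ab}\leq d_{ab}$,
\[
\frac{P_{ab}}{2d_{ab}}\leq d_{ab}-\theta_{ab}\leq\frac{P_{ab}}{d_{ab}},
\]
so the first term in \eqref{eq:split} is $32$-flat on each new rectangle. The
second term is nonnegative and depends only on the column. One more refinement
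by Lemma~\ref{lem:elementary} makes it $4$-flat. The slack is then $32$-flat.

\emph{Planar recursion.}
For each sector, recurse on its conflicting rows and assigned columns, with the
same $r$. When at most $r$ rows remain, use one rectangle per entry. The depth
is $J=O(\log N/\log r)$. At each level the subproblems have disjoint columns,
and their total number of rows grows by a factor $O(\log r)$. Every level thus
has at most $N\,(O(\log r))^J=N^{1+o(1)}$ rows in total. A subproblem
$A'\times B'$ sends rectangles of total size $O(r|A'|+|B'|)$ to the rank-four
step. Since $r=N^{o(1)}$, the total size and expected time are $O^*(N)$.
\end{proof}

\section{Transport Plans and Verified Risk Bounds}
\label{sec:algorithms}

\subsection{The Compressed Network}
\label{sec:network}
Let $v$ be strictly feasible, and compute the partition of
Theorem~\ref{thm:partition}. Its zero rectangles contain no allowed pairs and
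are discarded. In each other rectangle choose one entry $s_0$, and let $\tau$ be
the power of two in $(s_0/128,s_0/64]$. Set $\widetilde s_{ab}=\tau$ throughout
the rectangle. With $K=2^{12}$, flatness gives
\begin{equation}
\frac{s_{ab}}{K}\leq\widetilde s_{ab}\leq\frac{s_{ab}}2
\qquad\text{for every allowed pair.}
\label{eq:sandwich}
\end{equation}

The \emph{compressed network} consists of the original vertices and one hub per
rectangle. It has an arc from each row of a rectangle to its hub, and an arc
from the hub to each column. These arcs have cost $\tau/2$ and infinite
capacity. There are $O^*(n^\beta)$ arcs. We use the following three properties.

\emph{Potentials.}
A vector $h$ on the original vertices extends to the hubs, with $h_x-h_y$ at
most the cost of each arc $(x,y)$, if and only if
\begin{equation}
h_a-h_b\leq\widetilde s_{ab}\qquad\text{for every allowed pair.}
\label{eq:step}
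\end{equation}
Indeed, the value at a hub must lie between $\max_ah_a-\tau/2$ and
$\min_bh_b+\tau/2$. By \eqref{eq:sandwich}, an update $v\leftarrow v+h$
satisfying \eqref{eq:step} retains at least half of every slack. It therefore
preserves strict feasibility.

\emph{Flows.}
At each hub, pair incoming with outgoing flow greedily, exhausting one arc at
each step. In linear time this gives multipliers $\lambda_{ab}\geq0$ on
$O^*(n^\beta)$ allowed pairs. They have the same net outflows as the flow on the
hub arcs, and $\sum\lambda_{ab}\widetilde s_{ab}$ equals its cost. An integer
flow gives integer multipliers.

\emph{Duality.}
In a feasible network with supplies $e_x$, nonnegative arc costs $\gamma_{xy}$,
and capacities $C_{xy}$, the minimum cost equals
\begin{equation}
\max_h\Bigl\{\sum_xe_xh_x-\sum_{(x,y)}C_{xy}(h_x-h_y-\gamma_{xy})_+\Bigr\},
\label{eq:flowdual}
\end{equation}
where an infinite capacity imposes $h_x-h_y\leq\gamma_{xy}$. In our networks the
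minimum cost has a known upper bound $G_0$, and arcs of infinite capacity have
positive cost. To apply (F1), we give each such arc a capacity that is a power
of two exceeding $G_0/\gamma_{xy}$. No optimal flow saturates it, so the optimal
flows and potentials are unchanged. All data are dyadic and are scaled to
integers.

\subsection{Optimal Transport and Matching}

\begin{theorem}[Transport in fixed dimension]
\label{thm:transport}
There are randomized algorithms, correct for every outcome of their random
choices, with the following guarantees.
\begin{enumerate}
\item An integer plan of minimum squared Euclidean cost is computed in expected
time $n^{\beta_{\rm sq}+o(1)}\log^{O(1)}(2\Delta)$.
\item An integer plan whose Euclidean cost exceeds the minimum by at most
$\varepsilon$ is computed in expected time $n^{\beta_{\rm euc}+o(1)}L^{O(1)}$.
\end{enumerate}
In the plane, both exponents equal one.
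\end{theorem}
\begin{proof}
In the squared system, give source $i$ supply $\mu_i$ and sink $i$ supply
$-\nu_i$, and set $\varepsilon=1/2$. In the Euclidean system, merge coincident
points and give vertex $i$ supply $\mu_i-\nu_i$. Let $e$ be the supply vector.
Let $\OPT$ be the minimum of $\sum\lambda_{ab}c_{ab}$ over nonnegative flows on
allowed pairs with net outflow $e$. Every plan gives such a flow, and every such
flow satisfies
\begin{equation}
\sum\lambda_{ab}c_{ab}=e^\top v+\sum\lambda_{ab}s_{ab}.
\label{eq:reduced}
\end{equation}
Thus the gap $G(v)=\OPT-e^\top v$ is nonnegative for feasible $v$.

\emph{One round.}
Start with $v=0$, whose gap is at most $G_0=n\Delta(1+4p\Delta^2)$. Given $v$,
solve the minimum-cost flow problem with supplies $e$ on the compressed network.
Only the costs need scaling, so (F1) gives integer multipliers $\lambda$. By
\eqref{eq:flowdual}, the optimal potentials $h$ satisfy \eqref{eq:step} and
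$e^\top h=\sum\lambda_{ab}\widetilde s_{ab}$. Feasibility of $v+h$ gives
$e^\top h\leq G(v)$. Combining this with \eqref{eq:reduced} and
\eqref{eq:sandwich} yields
\[
G(v)\leq\sum\lambda_{ab}s_{ab}\leq K\,e^\top h\leq K\,G(v).
\]
Consequently,
\begin{equation}
G(v+h)\leq\Bigl(1-\frac1K\Bigr)G(v),
\qquad
\sum\lambda_{ab}c_{ab}\leq\OPT+K\,G(v).
\label{eq:contraction}
\end{equation}
Replace $v$ by $v+h$. In round
$1+\lceil K\log(KG_0/\varepsilon)\rceil=O(L)$, the flow has cost at most
$\OPT+\varepsilon$.

\emph{Bit lengths.}
After $t$ rounds every slack on an allowed pair is at least $2^{-t}$. Every arc
cost is therefore a power of two that is at least $2^{-t}/(2K)$. Each potential
from (F1) is a signed sum of arc costs along a simple path. Hence all iterates
lie on a dyadic grid of mesh $2^{-O(L)}$. There are at most $n^2$ hubs, so the
largest slack grows by a factor $O(n^2)$ per round. All numbers thus have
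$\Lambda=O(L^2)$ bits. By Theorem~\ref{thm:partition} and (F1), each round takes
expected time $n^{\beta+o(1)}L^{O(1)}$.

\emph{Recovering a plan.}
In the squared system $\lambda$ is already a plan. Its cost and $\OPT$ are
integers that differ by at most $1/2$, so the plan is optimal.

In the Euclidean system the flow may visit intermediate points. Its support has
no directed cycle, since canceling one would reduce its cost in the compressed
network. Process the points in topological order, keeping lists of parcels
labeled by origin and mass. At point $i$, concatenate the incoming lists with a
parcel of origin $i$ and mass $\mu_i$. Cut the result into a piece of mass
$\nu_i$, which is delivered at $i$, and pieces of masses $\lambda_{ij}$, which
are passed to the points $j$. Each cut creates at most one new parcel. Balanced
search trees with subtree masses support each cut and concatenation with
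logarithmically many operations. The delivered parcels form an integer plan. By
the triangle inequality, its cost is at most
$\sum\lambda_{ab}d_{ab}\leq\OPT+\varepsilon$.
\end{proof}

\subsection{Certificates for Minimum Empirical Risk}
For regression we also approximate the quadratic objective within a constant
factor. The resulting step is the dual of a flow problem, as in
\citet{ahuja2003}.

\begin{theorem}[Fitting and certification in fixed dimension]
\label{thm:certificate}
There is a randomized algorithm with expected running time
$n^{\beta_{\rm euc}+o(1)}L^{O(1)}$ that always returns a rational vector
$v\in[\min_iy_i,\max_iy_i]^n$, feasible in \eqref{eq:regression}, and rational
multipliers $\lambda\geq0$ on at most $n-1$ pairs, such that
\[
D(\lambda)\leq F^*\leq F(v)\leq D(\lambda)+\varepsilon.
\]
In the plane, the exponent equals one.
\end{theorem}
\begin{proof}
Observations with the same feature vector must receive the same prediction.
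Merge them into one vertex, and let $w_i\geq1$ be its multiplicity, so that
$\sum_iw_i=n$. Until the last step we regard $F$ as a function of the merged
variables and define $D$ by the minimum in \eqref{eq:dual}. Let $v^*$ be
optimal. For the current iterate $v$, write $G=F(v)-F^*$ and $g=\nabla F(v)$.
Then
\[
F(v+h)-F(v)=g^\top h+\sum_iw_ih_i^2.
\]
We start with $v=0$, for which $G\leq G_0=n\Delta^2$.

\emph{A piecewise linear objective.}
Let $\delta$ be the largest power of two with
$5K^2n^3\delta^2\leq\varepsilon/2$. Set $t_{-1}=t_0=0$ and $t_j=2^{j-1}\delta$
for $1\leq j\leq J$, where $J=O(L)$ is the first index with $t_J\geq n\Delta$.
Set $t_{J+1}=\infty$. With the convention $\infty\cdot0=0$, define
\[
\psi(x)=\sum_{j=0}^J(t_{j+1}-t_{j-1})(|x|-t_j)_+.
\]
For $j<J$, its slope on $[t_j,t_{j+1}]$ is $t_j+t_{j+1}$. It therefore
interpolates $x^2$ at the points $\pm t_j$, $j\leq J$, and it is infinite for
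$|x|>t_J$. The chord of $x^2$ over $[t,2t]$ is $3tx-2t^2\leq2x^2$. Hence
\begin{equation}
x^2\leq\psi(x)\leq2x^2+\delta^2\qquad(|x|\leq t_J).
\label{eq:psi}
\end{equation}
In each round we minimize $\Psi(h)=g^\top h+\sum_iw_i\psi(h_i)$ subject to
\eqref{eq:step}, and replace $v$ by $v+h$.

\emph{Solving the step by a flow.}
Add a ground vertex to the compressed network. Give vertex $i$ supply $-g_i$ and
the ground supply $\sum_ig_i$. For each $i$ and $0\leq j\leq J$, join $i$ and
the ground by an arc in each direction, with cost $t_j$ and capacity
$w_i(t_{j+1}-t_{j-1})$. The arcs with $j=J$ make the network feasible. When the
ground potential is normalized to zero, \eqref{eq:flowdual} is the maximum of
$-\Psi(h)$ subject to \eqref{eq:step}. Thus (F1) gives a minimizer $h$ and a
flow of cost $\Gamma=-\Psi(h)\geq0$. By \eqref{eq:psi} and the feasibility of
$v+h$,
\begin{equation}
F^*\leq F(v+h)\leq F(v)-\Gamma.
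\label{eq:descent}
\end{equation}
In particular, $\Gamma\leq G$ and the gap never increases.

\emph{Convergence.}
Let $z=v^*-v$. Optimality of $v^*$ gives $\sum_iw_iz_i^2\leq G\leq n\Delta^2$,
so $|z_i|\leq t_J$. Feasibility of $v^*$ gives $z_a-z_b\leq s_{ab}$. By
\eqref{eq:sandwich}, $z/K$ therefore satisfies \eqref{eq:step}. Using
\eqref{eq:psi} and $K\geq2$, we obtain
\[
-\Gamma\leq\Psi(z/K)
\leq\frac1K\Bigl(g^\top z+\sum_iw_iz_i^2\Bigr)+n\delta^2
=-\frac GK+n\delta^2.
\]
By \eqref{eq:descent}, the next gap is at most $(1-1/K)G+n\delta^2$. After
$\lceil2K\log(\Delta/\delta)\rceil=O(L)$ rounds, $G\leq2Kn\delta^2$.

The ground arcs number $O(nL)$, and their nonzero costs are powers of two
between $2^{-O(L)}$ and $2^{O(L)}$. Each step has $|h_i|\leq t_J$. As in
Theorem~\ref{thm:transport}, the iterates lie on a dyadic grid of mesh
$2^{-O(L)}$. Each round thus takes expected time
$n^{\beta_{\rm euc}+o(1)}L^{O(1)}$.

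\emph{The certificate.}
At the final $v$, solve the flow problem once more without updating $v$. Let
$\lambda$ be the multipliers obtained from the hub arcs. By
\eqref{eq:sandwich}, $\sum\lambda_{ab}s_{ab}\leq K\Gamma$. By flow conservation,
$x_i=\sigma_i+g_i$ is the net flow from the ground to $i$. The ground arcs of
cost zero carry at most $w_i\delta$ in either direction. All other ground arcs
cost at least $\delta$ per unit. Since $\Gamma\leq G\leq2Kn\delta^2$,
\[
|x_i|\leq w_i\delta+\Gamma/\delta\leq3Kn\delta.
\]
Writing the variable in \eqref{eq:dual} as $v+h$ gives
\[
D(\lambda)=F(v)-\sum\lambda_{ab}s_{ab}+\sum_i\min_{h_i}\{x_ih_i+w_ih_i^2\}.
\]
Therefore
\[
F(v)-D(\lambda)
=\sum\lambda_{ab}s_{ab}+\sum_i\frac{x_i^2}{4w_i}
\leq2K^2n\delta^2+\frac94K^2n^3\delta^2\leq\frac\varepsilon2.
\]

\emph{Reducing the support.}
On the support of $\lambda$, compute dyadic upper bounds $d^+_{ab}\geq d_{ab}$
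with $\sum\lambda_{ab}(d^+_{ab}-d_{ab})\leq\varepsilon/2$. Insert the pairs one
at a time into an undirected forest. When a cycle forms, push flow around it in
a direction that does not increase $\sum\lambda_{ab}d^+_{ab}$. Because these
costs are positive, some multiplier decreases. Stop when the first multiplier
reaches zero, and delete its pair. Dynamic trees perform each insertion with
$O(\log n)$ amortized arithmetic operations \citep{sleator1983}. The vector
$\sigma$ is unchanged, so $D(\lambda)$ decreases by at most $\varepsilon/2$.

\emph{Restoring repeated features.}
For a merged vertex $i$ with targets $y_l$, let $\bar v_i$ minimize
$\sum_l(t-y_l)^2+\sigma_it$ over $t\in\R$. Then
$\sum_l2(y_l-\bar v_i)=\sigma_i$. Attach the multipliers at $i$ to one of its
observations. Add multipliers on a star of $w_i-1$ pairs of length zero, so that
observation $l$ has net outflow $2(y_l-\bar v_i)$. In the unmerged form of
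\eqref{eq:dual}, each of these observations now has minimizer $\bar v_i$. Hence
the value $D(\lambda)$ is unchanged. The support is a forest on the $n$
observations and has at most $n-1$ pairs. Finally, clip $v$ to the range of the
targets. This preserves feasibility and does not increase $F$.
\end{proof}

\emph{Verification and population risk.}
The lower bound can be checked independently of the algorithm by evaluating the
$O(n)$ terms of \eqref{eq:dual} with directed rounding. This gives a number
$\underline a$ with
$\max\{0,(F^*-2\varepsilon)/n\}\leq\underline a\leq F^*/n$. These inequalities
hold for every data set and every outcome of the random choices. Thus
$\underline a$ is a valid input to the empirical-risk calibration of
\citet{kumar2026} under their iid assumptions. No other lower bound on minimum
empirical risk, including those assembled from blocks, exceeds it by more than
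$2\varepsilon/n$.

\section{Discussion and Limitations}
\label{sec:discussion}

\emph{Dependence on dimension.}
The planar exponent is optimal, because the input must be read. In higher
dimensions, certification is at least as hard as finding the least distance
$d_{\min}$ between a red and a blue set of integer points. Give the red points
target $0$ and the blue points target $t>0$. Then $F^*=0$ if $d_{\min}\geq t$,
and $F^*\geq(t-d_{\min})^2/2$ otherwise. If $t^2$ is at least $1/4$ away from
every integer, inverse-polynomial accuracy in $\Delta$ separates the two cases.
Binary search then finds $d_{\min}^2$. For odd $p$, the exponent
$\beta_{\rm euc}$ equals that of the closest-pair algorithm of
\citet{agarwal1991}. We do not prove that it is optimal for $p\geq3$.

\emph{Exactness and precision.}
The running times are polynomial in the bit length, and we do not obtain
strongly polynomial bounds. For Euclidean cost we guarantee any prescribed
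additive accuracy, but not exact optimality, which would require comparing long
sums of square roots. For squared Euclidean cost the output is exact.

\emph{Scope.}
The results are asymptotic. The constants, the powers of $L$, and the overhead
of the flow algorithm are large, and we report no implementation. We treat
Euclidean feature distances, not the groupwise maximum metric that
\citet{kumar2026} also use. Their second open problem, calibration under
dependence, is not addressed.

\section{Conclusion}
The slacks of a feasible solution can be compressed within a constant factor,
and repeating this compression gives any desired accuracy in logarithmically
many rounds. In the plane this yields almost-linear algorithms for certified
Lipschitz regression, for high-accuracy Euclidean transport and matching, and
for exact transport and matching with squared Euclidean cost. In every fixed
dimension it yields an exponent below two.

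\end{document}
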